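# BASE POLYHEDRA ON $n$ ELEMENTS WITH THE GRAPH OF A CUBE OF DIMENSION $\Theta(n\log n)$

Claude

*Autonomous unpublished manuscript*

**Abstract** For a submodular function $f$ on the subsets of an $n$-element set $E$ with $f(\emptyset)=0$, the base polyhedron

$$B(f)=\{x \mid x\in R^E,\ \forall X\subseteq E: x(X)\le f(X),\ x(E)=f(E)\}$$

is a polytope of dimension less than $n$. We ask how much of its facial structure is determined by the adjacency of its extreme points, regarded as an abstract graph. We show that the largest $D$ for which this graph can be the graph of the $D$-dimensional cube is of order $n\log n$. The proof attaches to every comparator network a submodular function whose faces correspond to the outcomes of the network. For each fixed $k$, the $k$-skeleton of $B(f)$ can be that of a cube of dimension $\Omega(n\log\log n)$. Moreover, among bounded base polyhedra, one of dimension $d$ need not have its face lattice determined by its dimension and $(d-3)$-skeleton ($d\ge4$), nor its dimension by its $(\lceil d/2\rceil-2)$-skeleton ($d\ge5$). The former bound is best possible, and so is the latter for odd $d$.

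## 1. Introduction

Consider a set $E$ of $n$ elements and a function $f:2^E\to R$ with $f(\emptyset)=0$ which is *submodular*, i.e.,

(1.1) $\quad f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad (X,Y\subseteq E).$

Writing $x(X)=\sum_{e\in X}x(e)$, we have the *base polyhedron*

(1.2) $\quad B(f)=\{x \mid x\in R^E,\ \forall X\subseteq E: x(X)\le f(X),\ x(E)=f(E)\}.$

It is bounded, and we call it a *base polytope on $n$ elements*. The *$k$-skeleton* of a polytope is the poset of its nonempty faces of dimension at most $k$, and the 1-skeleton is its *graph*. Two polytopes are *$k$-equivalent* if their $k$-skeletons are isomorphic.

Fujishige [9] described the faces of $B(f)$, their dimensions, and the adjacency of extreme points by means of posets on partitions of $E$. In his description the edges at an extreme point correspond to the arcs of a Hasse diagram on $E$, so that there are at most $n^2/4$ of them. Suppose now that $E$ is forgotten and only the adjacency is kept. Can we recover the face lattice, or at least the dimension? In the extreme case, how many arcs can every Hasse diagram have if the arcs are to behave like the independent coordinates of a cube?

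To make the last question precise, define

(1.3) $\quad \kappa_k(n)=\max\{D \mid \text{some base polytope on } n \text{ elements is } k\text{-equivalent to the } D\text{-cube}\}.$

Actual cubes give $\kappa_k(n)\ge n-1$, and we know of no better earlier bound. After the preliminaries of Section 2, we prove in Section 3 our main result,

(1.4) $\quad \kappa_1(n)=\Theta(n\log n),$

together with $\kappa_k(n)=\Omega(n\log\log n)$ for each fixed $k$. Section 4 treats skeletons of high dimension. For $d\ge5$ we give a $d$-dimensional base polytope which is $(\lceil d/2\rceil-2)$-equivalent to one of dimension $d+1$. For $d\ge4$ we give $d$-dimensional base polytopes which are $(d-3)$-equivalent but have different face lattices. The same construction yields doubly exponentially many face lattices with one graph and one dimension. Section 5 contains algorithmic remarks and lists the gaps that remain.

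The question is motivated by two lines of earlier work. First, the graph determines the face lattice within each of the following classes: matroid base polytopes (Pineda-Villavicencio and Schröter [15]), zonotopes (Björner, Edelman and Ziegler [4]), and simple polytopes (Blind and Mani-Levitska [6], Kalai [14]). Many familiar base polytopes belong to one of these classes. Second, Joswig and Ziegler [12] constructed polytopes of dimension $2k+2$ with the $k$-skeleton of an arbitrarily large cube (see also [17]). Their construction places no restriction on edge directions. It cannot be carried out with base polytopes, which have only finitely many combinatorial types in each dimension.

## 2. Definitions and Preliminaries

Logarithms are to the base 2, and $\chi_X$ is the characteristic vector of $X$, with $\chi_e=\chi_{\{e\}}$. For a polytope $P\subseteq R^E$ and $y\in R^E$, let $P[y]$ be the face on which $y\cdot x$ is maximum. The *face poset* of $P$ consists of all its nonempty faces, including $P$.

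### Comparator Networks

A *comparator* is an ordered pair $c=(u,v)$ of distinct elements of $E$. It transforms $y\in R^E$ into the vector $c(y)$ obtained by exchanging $y(u)$ and $y(v)$ if $y(u)>y(v)$. A *network* is a sequence $N=(c_1,\dots,c_D)$ of comparators $c_s=(u_s,v_s)$. Its *components* are those of the graph on $E$ with edges $\{u_s,v_s\}$.

For an input $y=y^{(0)}$ put

(2.1) $\quad y^{(s)}=c_s(y^{(s-1)}),\qquad \eta_s(y)=\operatorname{sgn}\big(y^{(s-1)}(v_s)-y^{(s-1)}(u_s)\big).$

We call $\eta(y)=(\eta_1(y),\dots,\eta_D(y))$ the *outcome* of $y$, and denote the set of all outcomes by $\Sigma(N)$.

We order $\{+,-,0\}^D$ by letting $\eta\le\eta'$ if $\eta'_s\in\{\eta_s,0\}$ for every $s$. This is the face poset of the $D$-cube, and $\Sigma(N)$ is given the induced order. We say $N$ is *$k$-free* if $\Sigma(N)$ contains every sign vector with at most $k$ zeros. Note that $k$-free networks on disjoint sets together form a $k$-free network.

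### Preliminary Results

The *greedy vector* of an ordering $e_1,\dots,e_n$ of $E$ is the vector $x$ given by $x(e_i)=f(\{e_1,\dots,e_i\})-f(\{e_1,\dots,e_{i-1}\})$.

**Theorem 2.1** ([7]; cf. [9, Theorem 3.6]). The extreme points of $B(f)[y]$ are exactly the greedy vectors of the orderings along which $y$ is nonincreasing. In particular, $B(f)$ has at most $n!$ extreme points, and $f(X)=\max\{x(X)\mid x\in B(f)\}$.

**Theorem 2.2** (see [1, Theorem 12.3]). A polytope in $R^E$ is a base polytope if and only if each of its edges is parallel to a vector $\chi_u-\chi_v$.

**Theorem 2.3** ([11]; see also [2]). Let $P$ be a polytope of dimension $d\ge3$.

(i) A $d$-dimensional polytope which is $(d-2)$-equivalent to $P$ has the same face lattice as $P$.

(ii) If $P$ is $k$-equivalent to a polytope of larger dimension, then $k\le\lfloor d/2\rfloor-1$.

**Lemma 2.4.** Let $\Sigma$ be an induced subposet of $\Sigma^*$, and suppose each of them is isomorphic with the face poset of a polytope. If $\Sigma$ contains all the elements of $\Sigma^*$ of dimension at most $k$, the two polytopes are $k$-equivalent.

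Proof: The dimension of an element is the length of a longest chain descending from it. An element of $\Sigma^*$ of dimension at most $k$ has the same elements below it in both posets. Any other element of $\Sigma$ lies strictly above one of dimension $k$, and so has dimension greater than $k$ in $\Sigma$ as well. Q.E.D.

## 3. Base Polyhedra with the Graph of a Large Cube

For a network $N=(c_1,\dots,c_D)$ on $E$ define

(3.1) $\quad f_N(X)=\sum_{s=1}^{D}2^{D-s}\,\chi_X^{(s)}(v_s)\qquad(X\subseteq E).$

Thus the binary digits of $f_N(X)$ are the larger outputs of the successive comparators on the input $\chi_X$.

**Theorem 3.1.** The function $f_N$ is submodular, and for all $y,y'\in R^E$

(3.2) $\quad B(f_N)[y]\subseteq B(f_N)[y']\iff\eta(y)\le\eta(y').$

Hence the face poset of $B(f_N)$ is isomorphic with $\Sigma(N)$. The dimension of $B(f_N)$ is $|E|$ minus the number of components of $N$.

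Proof: By induction on $D$ we construct a base polytope $P\subseteq\{x\mid x\ge0,\ x(E)=2^D-1\}$ which satisfies (3.2) in place of $B(f_N)$, and for which

(3.3) $\quad \max_{x\in P}\,y\cdot x=\sum_{s=1}^D2^{D-s}y^{(s)}(v_s).$

Taking $y=\chi_X$ then shows, by Theorem 2.1, that $f_N$ is the submodular function defining $P$.

For $D=0$ take $P=\{0\}$. For $D\ge1$ write $c_1=(u,v)$, and let $P'$ be the polytope for $(c_2,\dots,c_D)$ translated by $2^{D-1}\chi_v$. Then $x(v)>x(u)$ throughout $P'$. Let $\tau$ exchange the coordinates $u$ and $v$, and define

(3.4) $\quad P=\operatorname{conv}(P'\cup\tau P').$

For $x\in P'$ the difference $y\cdot x-y\cdot\tau x=(y(v)-y(u))(x(v)-x(u))$ has the sign $\eta_1(y)$. Therefore, with $F(y)=P'[c_1(y)]$,

(3.5) $\quad P[y]=\begin{cases}F(y)&(\eta_1(y)=+),\\ \tau F(y)&(\eta_1(y)=-),\\ \operatorname{conv}(F(y)\cup\tau F(y))&(\eta_1(y)=0).\end{cases}$

The maximum of $y$ on $P$ thus equals that of $c_1(y)$ on $P'$, which gives (3.3).

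The set $P[y]\cap P'$ is empty if $\eta_1(y)=-$ and equals $F(y)$ otherwise. The set $P[y]\cap\tau P'$ is empty if $\eta_1(y)=+$ and equals $\tau F(y)$ otherwise. Since $P[y]$ is the convex hull of these two sets, we have $P[y]\subseteq P[y']$ if and only if $\eta_1(y')\in\{\eta_1(y),0\}$ and $F(y)\subseteq F(y')$. By the induction hypothesis this is (3.2).

An edge of $P$ of the first or second kind in (3.5) is an edge of $P'$ or of $\tau P'$. An edge of the third kind is invariant under $\tau$ but not fixed pointwise, so it is parallel to $\chi_u-\chi_v$. By Theorem 2.2, $P$ is a base polytope.

Finally, $P[y]=P$ if and only if $\eta(y)$ is the zero vector, i.e., $y$ is constant on each component of $N$. This gives the dimension. Q.E.D.

The operation (3.4) is a reflection relation in the sense of Kaibel and Pashkovich [13]. They applied such relations along a sorting network in order to generalize Goemans' extended formulation of the permutohedron [10]. Here a translation precedes each reflection and keeps the polytope off the mirror, which is why the faces can be read from an arbitrary network.

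From Theorem 3.1 and Lemma 2.4 we have

**Corollary 3.2.** If $N$ is $k$-free and has $D$ comparators, then $B(f_N)$ is $k$-equivalent to the $D$-cube.

We next give a test for 1-freeness. Given $\varepsilon\in\{+,-\}^D$, place a token on each element of $E$. For $s=1,\dots,D$ in turn, exchange the tokens on $u_s$ and $v_s$ if $\varepsilon_s=-$, and then draw an arc from the token on $u_s$ to the token on $v_s$. Naming the tokens by their starting places, we get a directed graph $H(\varepsilon)$ on $E$. A *cycle* will mean a cycle of the underlying multigraph, possibly of length two.

**Lemma 3.3.** Suppose that, for every $\varepsilon$, each cycle of $H(\varepsilon)$ has at least two arcs in each direction. Then $N$ is 1-free.

Proof: Let $\eta$ have at most one zero, and obtain $\varepsilon$ by changing that zero, if any, to $+$. Contract the corresponding arc of $H(\varepsilon)$. By the assumption the result has no directed cycle and no loop. Hence some $y\in R^E$ is constant on the contracted arc and increases strictly along all the other arcs. By induction on $s$, the entries of $y$ travel through $N$ with their tokens, and $\eta_s(y)=\eta_s$. Q.E.D.

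Now we construct the network. For an integer $L\ge1$ put

(3.6) $\quad M=300^L,\qquad G=(Z/MZ)^2,\qquad E=\{0,1\}^L\times G.$

For $p,w\in\{0,1\}^L$ define

(3.7) $\quad \pi_s(p)=\sum_{i>s}p_i5^i\qquad(0\le s\le L),$

(3.8) $\quad g_s(p)=6^{L-s}\big(\pi_s(p),\ \pi_s(p)^2\big)\in Z^2\qquad(1\le s\le L),$

(3.9) $\quad \Phi(p,w)=\sum_{s=1}^Lw_s\,g_s(p).$

Note that $g_s(p)$ depends only on $p_{s+1},\dots,p_L$. Let *layer* $s$ consist of the comparators

(3.10) $\quad \big((z,x),\ (z+1_s,\ x+g_s(z))\big)\qquad(z\in\{0,1\}^L,\ z_s=0,\ x\in G),$

where $1_s$ is the $s$th unit vector. Each layer is a perfect matching of $E$. Let $N_L$ consist of the layers $1,\dots,L$ in this order. It has $180000^L$ elements and $L|E|/2$ comparators.

The network $N_L$ is a covering of the butterfly network. We use the convexity of the parabola in (3.8) to exclude certain cycles, an idea which goes back to Behrend [3] and to Ruzsa and Szemerédi [16]. The difficulty here is that layer $s$ sees only the truncation $\pi_s(p)$ of $\pi_0(p)$. The following lemma shows that enough convexity survives the truncation.

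**Lemma 3.4.** Fix $b\in\{0,1\}^L$ and let $\ell(\xi_1,\xi_2)=\xi_2-2\pi_0(b)\xi_1$. Suppose $w,w'\in\{0,1\}^L$ agree in the coordinates before $s$, while $w_s=0$ and $w'_s=1$. Then for every $p\in\{0,1\}^L$

(3.11) $\quad \ell\big(\Phi(p,w')-\Phi(p,w)-\Phi(b,w')+\Phi(b,w)\big)\ge0,$

with equality if and only if $p_i=b_i$ for all $i>s$.

Proof: The left-hand side of (3.11) equals $\sum_{i\ge s}(w'_i-w_i)6^{L-i}\delta_i$, where

(3.12) $\quad \delta_i=\big(\pi_i(p)-\pi_i(b)\big)\big(\pi_i(p)+\pi_i(b)-2\pi_0(b)\big).$

If $p$ and $b$ agree after $s$, then $\delta_i=0$ for all $i\ge s$.

Otherwise let $m>s$ be the last coordinate in which they differ. Then $\delta_i=0$ for $i\ge m$. For $i<m$ the first factor in (3.12) is

$$(p_m-b_m)5^m+\sum_{i<j<m}(p_j-b_j)5^j,$$

and the second is the same number minus $2\sum_{j\le i}b_j5^j$. Since $\sum_{j<m}5^j<5^m/4$, the two factors differ from $(p_m-b_m)5^m$ by less than $5^m/4$ and $5^m/2$, respectively. Therefore

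(3.13) $\quad \tfrac38\,25^m<\delta_i<\tfrac{15}8\,25^m\qquad(i<m).$

In particular, $\delta_s>0$ and $0\le\delta_i\le5\delta_s$ for all $i>s$. The left-hand side of (3.11) is thus at least

$$\Big(6^{L-s}-5\sum_{i=s+1}^L6^{L-i}\Big)\delta_s=\delta_s>0.$$

Q.E.D.

**Theorem 3.5.** The network $N_L$ is 1-free.

Proof: Fix $\varepsilon$. We verify the assumption of Lemma 3.3.

Each token meets exactly one arc of each layer. For a token starting at $(p,x)$, put $w_s=0$ if it is the tail of its arc in layer $s$, and $w_s=1$ if it is the head. Also put $a=x-\Phi(p,p)\in G$. In layer $s$ the $G$-coordinate of the token changes by $(w_s-p_s)g_s(p)$. Hence after that layer the token stands on

(3.14) $\quad \Big((w_1,\dots,w_s,p_{s+1},\dots,p_L),\ \ a+\sum_{i\le s}w_ig_i(p)+\sum_{i>s}p_ig_i(p)\Big).$

Suppose an arc of layer $s$ goes from a token with data $(p,w,a)$ to a token with data $(p',w',a')$. Comparing their places before and after layer $s$ with (3.10), we obtain

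(3.15) $\quad w_i=w'_i\ \ (i<s),\qquad w_s=0,\quad w'_s=1,$

(3.16) $\quad p_i=p'_i\ \ (i>s),\qquad p_s\ne p'_s.$

Thus $g_i(p)=g_i(p')$ for $i\ge s$, and the $G$-coordinates give $a+\sum_{i<s}w'_ig_i(p)=a'+\sum_{i<s}w'_ig_i(p')$. Consequently,

(3.17) $\quad a'-a=\Phi(p,w')-\Phi(p',w')\quad\text{in }G.$

By (3.15), $w$ increases lexicographically along every arc. So $H(\varepsilon)$ has no directed cycle, and each directed path has fewer than $2^L$ arcs.

Suppose there were a cycle with exactly one arc in one of its two directions. It consists of a directed path $t_0\to t_1\to\dots\to t_r$ and one further arc $t_0\to t_r$. Let $(p^j,w^j,a^j)$ be the data of $t_j$, and put $b=p^0$. Summing (3.17) along the path gives

$$a^r-a^0=\Phi(b,w^1)+\sum_{j=1}^{r-1}\big(\Phi(p^j,w^{j+1})-\Phi(p^j,w^j)\big)-\Phi(p^r,w^r),$$

whereas the further arc gives $a^r-a^0=\Phi(b,w^r)-\Phi(p^r,w^r)$. Therefore the integer vector

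(3.18) $\quad V=\sum_{j=1}^{r-1}\big(\Phi(p^j,w^{j+1})-\Phi(p^j,w^j)-\Phi(b,w^{j+1})+\Phi(b,w^j)\big)$

is zero modulo $M$.

The $j$th term of (3.18) equals $\sum_i(w_i^{j+1}-w_i^j)(g_i(p^j)-g_i(b))$. Since $0\le\pi_i<5^{L+1}/4$ and $\sum_i6^{L-i}<6^L/5$, each coordinate of $V$ has absolute value less than

$$2^L\cdot\frac{6^L}{5}\cdot\frac{25^{L+1}}{16}<M.$$

Hence $V=0$ in $Z^2$. Apply $\ell$ to (3.18). By Lemma 3.4 every term has a nonnegative value, so every term has the value zero.

It follows that $p^j$ agrees with $b$ in all the coordinates after the layer of the arc $t_j\to t_{j+1}$. This holds for $1\le j<r$ by Lemma 3.4, and trivially for $j=0$. By (3.16), $p^{j+1}$ agrees with $b$ in the same coordinates. We have shown:

(3.19) If an arc of the path lies in layer $s$, then both its ends satisfy $p_i=b_i$ for all $i>s$.

Let $m$ be the last layer which contains an arc of the cycle. By (3.16), one end $t_j$ of such an arc has $p^j_m\ne b_m$, and so $j\ne0$. An arc of the path at $t_j$ cannot lie in a layer before $m$, because of (3.19). If $j=r$, neither can the further arc, because of (3.16) and $p^0=b$. Thus both arcs of the cycle at $t_j$ lie in layer $m$. This is impossible, since $t_j$ meets only one arc of that layer. Q.E.D.

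We can now prove the main theorem.

**Theorem 3.6.** For every $n\ge1$,

(3.20) $\quad \dfrac n4\Big\lfloor\dfrac{\log n}{18}\Big\rfloor\le\kappa_1(n)\le\log n!.$

Proof: The upper bound holds because the $D$-cube has $2^D$ extreme points and $B(f)$ has at most $n!$.

For the lower bound let $L=\lfloor(\log n)/18\rfloor$, and assume $L\ge1$. Since $180000<2^{18}$, the network $N_L$ has at most $n$ elements. Place as many disjoint copies of it as possible in an $n$-element set. They cover more than $n/2$ elements, and so form a 1-free network with at least $nL/4$ comparators. Apply Corollary 3.2. Q.E.D.

A $D$-dimensional polytope without triangular faces has at least $2^D$ extreme points [5]. Also, the $D$-cube is itself a base polytope, given by $D$ disjoint comparators. Hence we have

**Corollary 3.7.** Suppose a base polytope on $n$ elements has a triangle-free graph. Then every polytope $P$ with the same graph has dimension at most $\log n!$. This bound is best possible up to a constant factor, even if $P$ is required to be a base polytope.

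For higher skeletons we use a different construction. It places copies of a small network at the vertices of a graph of large girth, in the manner of Tanner's codes [18].

**Theorem 3.8.** For $k\ge1$ and $n\ge2$,

(3.21) $\quad \kappa_k(n)\ge\dfrac{n\log\log n}{4\log(2k+3)}.$

Proof: Call the number of comparators per element the *density* of a network. Given a $k$-free network $N$ on $m\ge2$ elements, we construct a $k$-free network $N'$ on at most $m^{2k+3}$ elements whose density is larger by $1/2$.

By the theorem of Erdős and Sachs [8], there is an $m$-regular graph of girth at least $2k+1$ with at most $4\sum_{t=1}^{2k-1}(m-1)^t\le4m^{2k-1}$ vertices. Let $\Gamma$ be its bipartite double cover, with sides $V_0,V_1$ and edge set $A$. Then $\Gamma$ is $m$-regular and has girth greater than $2k$.

The ground set of $N'$ is $A\times\{0,1\}$, which has at most $8m^{2k}\le m^{2k+3}$ elements. The network begins with the comparators $((a,0),(a,1))$ for $a\in A$. They are followed, for each $i\in\{0,1\}$ and $v\in V_i$, by a copy of $N$ on $\{(a,i)\mid a\text{ is incident with }v\}$. The density is as claimed.

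Let $\eta$ be a sign vector for $N'$ with at most $k$ zeros. For each copy of $N$ choose an input with the prescribed outcome, and let $y$ be the union of these inputs. We may add a constant to the input of any copy without changing its outcome. Let $A_0\subseteq A$ be the set of edges whose initial comparator has the sign $0$ in $\eta$. Since $|A_0|\le k$, these edges form a forest. So the constants can be chosen to give $y(a,0)=y(a,1)$ for all $a\in A_0$.

Direct the edges of $\Gamma$ from $V_0$ to $V_1$, and contract $A_0$. A directed cycle or loop in the result would come from a cycle of $\Gamma$ in which every edge traversed from $V_1$ to $V_0$ belongs to $A_0$. That cycle would have length at most $2k$, which is impossible.

We can therefore number the trees of the forest $(V_0\cup V_1,A_0)$ so that the numbers increase along the edges in $A-A_0$. Add to the input of each copy the number of its tree times a large constant. Then $y(a,0)<y(a,1)$ for all $a\in A-A_0$. Finally, exchange these two values wherever the prescribed sign is $-$. The resulting input has the outcome $\eta$, so $N'$ is $k$-free.

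Start from a single comparator on two elements and apply the construction $t=\lfloor\log\log n/\log(2k+3)\rfloor$ times. We get a $k$-free network of density $(t+1)/2$ on at most $2^{(2k+3)^t}\le n$ elements. Disjoint copies of it give $\kappa_k(n)\ge n(t+1)/4$, as in the proof of Theorem 3.6. Q.E.D.

## 4. Skeletons of High Dimension

We now examine how close base polytopes come to the general bounds of Theorem 2.3. We begin with the dimension.

**Theorem 4.1.** For every $d\ge5$ there are base polytopes of dimensions $d$ and $d+1$ which are $(\lceil d/2\rceil-2)$-equivalent.

Proof: Put $m=\lceil d/2\rceil$, and take disjoint sets $E_1,E_2$ with $|E_1|=m$ and $|E_2|=d+1-m\ge m$. For $i=1,2$ let $S_i$ be a sorting network on $E_i$, which brings the smallest entry to $\alpha_i\in E_i$ and the largest to $\omega_i\in E_i$. A sorting network has only one component.

Let $N$ consist of $S_1$, $S_2$, $(\alpha_1,\alpha_2)$ and $(\omega_1,\omega_2)$. Let $N^*$ consist of $S_1$, $S_2$ and two disjoint comparators on four new elements. By Theorem 3.1, $\dim B(f_N)=d$ and $\dim B(f_{N^*})=d+1$. Moreover,

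(4.1) $\quad \Sigma(N)\subseteq\Sigma(N^*)=\Sigma(S_1)\times\Sigma(S_2)\times\{+,-,0\}^2.$

Consider an element of $\Sigma(N^*)$ of dimension at most $m-2$. Its part in $\Sigma(S_i)$ is not the zero vector, since that has dimension $|E_i|-1\ge m-1$. So this part is the outcome of a nonconstant input $y_i$.

An increasing affine change of the entries does not alter an outcome. We may thus assume that $y_1$ has minimum $0$ and maximum $3$. We may also choose the minimum of $y_2$ freely in $\{-1,0,1\}$, and its maximum freely in $\{2,3,4\}$. These choices produce all nine values of the last two signs, so the given element belongs to $\Sigma(N)$. Apply Lemma 2.4. Q.E.D.

For odd $d$ we have $\lceil d/2\rceil-2=\lfloor d/2\rfloor-1$, so that Theorem 4.1 is best possible by Theorem 2.3(ii).

We turn to the face lattice. For general polytopes it is a known device to merge two adjacent facets while keeping the boundary of their common face (see [2] and [12, Section 4.4]). The following submodular functions allow many such mergers to be made independently.

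**Theorem 4.2.** Let $1\le k\le d-3$, and put $\mu=\binom d{k+2}$. There are at least

(4.2) $\quad \max\{\mu+1,\ 2^\mu/(d!)^2\}$

base polytopes of dimension $d$ which are mutually $k$-equivalent and have pairwise nonisomorphic face lattices.

Proof: Let $|A|=d$, $E=A\cup\{z\}$ with $z\notin A$, and $q=d-k-2$. Let $\mathcal U$ consist of all the subsets of $A$ with more than $q$ elements and an arbitrary collection of subsets with exactly $q$ elements. There are $2^\mu$ choices of $\mathcal U$. Define

(4.3) $\quad f_{\mathcal U}(X)=-2|X\cap A|^2+[\,z\in X\text{ or }X\cap A\in\mathcal U\,]+[\,z\in X\text{ or }A\subseteq X\,],$

where a bracket is $1$ if the statement in it holds and $0$ otherwise. Both brackets are nondecreasing in $X$, and $f_{\mathcal U}(\emptyset)=0$.

To check submodularity, take distinct $e,e'\notin X$ and consider

$$f_{\mathcal U}(X\cup\{e\})+f_{\mathcal U}(X\cup\{e'\})-f_{\mathcal U}(X)-f_{\mathcal U}(X\cup\{e,e'\}).$$

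If $e,e'\in A$, the first term of (4.3) contributes $4$ and each bracket at least $-1$. If $e'=z$, the first term contributes $0$ and each bracket at least $0$. Thus $f_{\mathcal U}$ is submodular.

*Extreme points.* In an ordering $\sigma=(a_1,\dots,a_d)$ of $A$, mark two elements: the first $a_i$ for which $\{a_1,\dots,a_i\}\in\mathcal U$, and $a_d$. They are distinct since $q+1<d$. Insert $z$ into $\sigma$, and let $h\in\{0,1,2\}$ be the number of marked elements after $z$.

The greedy vector has the value $h$ at $z$. Its value at $a_j$ is $-2(2j-1)$, increased by $1$ if $a_j$ is marked and precedes $z$. Hence the extreme points correspond one-to-one to the pairs $(\sigma,h)$, whatever $\mathcal U$ is.

*Faces.* For a chain $\mathcal C$ of nonempty proper subsets of $A$, let $O(\mathcal C)$ be the set of orderings of $A$ in which every member of $\mathcal C$ is an initial segment. Given $y\in R^E$, let $\mathcal C$ be the chain of the nonempty proper sets of the form $\{a\in A\mid y(a)\ge t\}$. Then $y$ is nonincreasing along $\sigma$ if and only if $\sigma\in O(\mathcal C)$.

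For every such $\sigma$, the values of $y$ at the two marked elements are

$$\alpha=\max\{t\mid\{a\in A\mid y(a)\ge t\}\in\mathcal U\},\qquad\beta=\min_{a\in A}y(a).$$

We have $\alpha>\beta$ if $\mathcal C\cap\mathcal U\ne\emptyset$, and $\alpha=\beta$ otherwise. Compare $y(z)$ with $\alpha$ and $\beta$ and use Theorem 2.1. We find that the faces, as sets of extreme points, are exactly the sets $O(\mathcal C)\times J$ with

(4.4) $\quad J\in\begin{cases}\{\{0\},\{1\},\{2\},\{0,1\},\{1,2\}\}&(\mathcal C\cap\mathcal U\ne\emptyset),\\ \{\{0\},\{2\},\{0,1,2\}\}&(\mathcal C\cap\mathcal U=\emptyset).\end{cases}$

*The $k$-skeleton.* The faces of a face $O(\mathcal C)\times\{h\}$ are the sets $O(\mathcal C')\times\{h\}$ with $\mathcal C'\supseteq\mathcal C$. Its dimension is therefore $d-1-|\mathcal C|$. Every face $O(\mathcal C)\times J$ contains such a face with the same $\mathcal C$. So if $|\mathcal C|\le q$, its dimension is at least $d-1-q=k+1$.

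On the other hand, a chain with more than $q$ members always meets $\mathcal U$. Hence the faces with $|\mathcal C|>q$ are the same for every $\mathcal U$, and they are closed under taking subfaces. It follows that the $k$-skeleton does not depend on $\mathcal U$.

*Facets.* By (4.4) the maximal proper faces are the following:

(i) $T_0=O(\emptyset)\times\{0\}$ and $T_2=O(\emptyset)\times\{2\}$;

(ii) $O(\{Y\})\times\{0,1\}$ and $O(\{Y\})\times\{1,2\}$, for each $Y\in\mathcal U-\{A\}$;

(iii) $O(\{Y\})\times\{0,1,2\}$, for each nonempty $Y\subseteq A$ not in $\mathcal U$.

Since $T_0$ has dimension $d-1$, we have $\dim B(f_{\mathcal U})=d$. The number of facets is $2^d+|\mathcal U|-1$, which takes $\mu+1$ different values. This proves the first bound in (4.2).

The facets $T_0$ and $T_2$ are combinatorial permutohedra with $d!$ extreme points, while the other facets have at most $3(d-1)!<d!$. An isomorphism between the face lattices for $\mathcal U$ and $\mathcal U'$ therefore preserves the pair $\{T_0,T_2\}$. Its restriction to $T_0$ induces an automorphism $\varphi$ of the face lattice of the permutohedron.

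For $h\in\{0,2\}$, the face $O(\{Y\})\times\{h\}$ lies in exactly one facet other than $T_h$, and that facet is disjoint from $T_{2-h}$ if and only if $Y\in\mathcal U$. So $\mathcal U'$ is determined by $\mathcal U$ and $\varphi$. An automorphism is determined by the image of one maximal chain of faces, and the permutohedron has $d!\,(d-1)!$ such chains. Hence at most $(d!)^2$ choices of $\mathcal U$ give any one face lattice. Q.E.D.

Taking $k=d-3$ and $k=\lceil d/2\rceil-2$, and using Theorem 2.3(i), we have

**Corollary 4.3.** (i) For $d\ge4$, the least $k$ such that all $k$-equivalent $d$-dimensional base polytopes have isomorphic face lattices is $d-2$.

(ii) As $d\to\infty$, there are $2^{\Omega(2^d/\sqrt d)}$ combinatorial types of $d$-dimensional base polytopes with a common $(\lceil d/2\rceil-2)$-skeleton, and in particular with a common graph.

## 5. Remarks on Algorithmic Aspects and Open Cases

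The functions of Theorem 3.6 are explicit. By (3.1), $f_N$ is integer-valued and nondecreasing, so it is the rank function of a polymatroid. A value $f_N(X)$ is found by a single pass of $\chi_X$ through the $O(n\log n)$ comparators.

The posets of [9] are also easy to find for $N_L$. A vector $y$ selects the extreme point with outcome $\varepsilon$ if and only if it increases strictly along the arcs of $H(\varepsilon)$. The proof of Theorem 3.5 shows that no arc is implied by the others. Thus $H(\varepsilon)$ is the Hasse diagram of that extreme point, and every one of these Hasse diagrams is $L$-regular. The adjacent extreme points are obtained by changing one sign of $\varepsilon$.

Besides the constant in (3.20), which we have not tried to optimize, three matters are left unsettled.

(1) For fixed $k\ge2$ we have only placed $\kappa_k(n)$ between the orders $n\log\log n$ and $n\log n$.

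(2) Corollary 3.7 assumes a triangle-free graph. In general, a polytope with the graph of a base polytope on $n$ elements has dimension at most $n^2/4$, by the bound on the number of edges at an extreme point [9, (4.3)]. We do not know whether the order $n\log n$ can be exceeded.

(3) For even $d\ge4$ we do not know whether a $d$-dimensional base polytope can be $(d/2-1)$-equivalent to a base polytope of larger dimension. For $k\ge1$ this is the only case not decided by Theorems 2.3(ii) and 4.1.

## References

[1] Aguiar, M., and Ardila, F.: Hopf monoids and generalized permutahedra. arXiv:1709.07504, 2017.

[2] Bayer, M. M.: Graphs, skeleta and reconstruction of polytopes. arXiv:1710.00118, 2017.

[3] Behrend, F. A.: On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences of the U.S.A.*, Vol. 32 (1946), 331–332.

[4] Björner, A., Edelman, P. H., and Ziegler, G. M.: Hyperplane arrangements with a lattice of regions. *Discrete & Computational Geometry*, Vol. 5 (1990), 263–288.

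[5] Blind, G., and Blind, R.: Convex polytopes without triangular faces. *Israel Journal of Mathematics*, Vol. 71 (1990), 129–134.

[6] Blind, R., and Mani-Levitska, P.: Puzzles and polytope isomorphisms. *Aequationes Mathematicae*, Vol. 34 (1987), 287–297.

[7] Edmonds, J.: Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*. Gordon and Breach, New York, 1970, pp. 69–87.

[8] Erdős, P., and Sachs, H.: Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg, Mathematisch-Naturwissenschaftliche Reihe*, Vol. 12 (1963), 251–257.

[9] Fujishige, S.: A characterization of faces of the base polyhedron associated with a submodular system. *Journal of the Operations Research Society of Japan*, Vol. 27 (1984), 112–129.

[10] Goemans, M. X.: Smallest compact formulation for the permutahedron. *Mathematical Programming*, Vol. 153 (2015), 5–11.

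[11] Grünbaum, B.: *Convex Polytopes*, second edition. Springer, New York, 2003.

[12] Joswig, M., and Ziegler, G. M.: Neighborly cubical polytopes. *Discrete & Computational Geometry*, Vol. 24 (2000), 325–344.

[13] Kaibel, V., and Pashkovich, K.: Constructing extended formulations from reflection relations. arXiv:1011.3597, 2010.

[14] Kalai, G.: A simple way to tell a simple polytope from its graph. *Journal of Combinatorial Theory, Series A*, Vol. 49 (1988), 381–383.

[15] Pineda-Villavicencio, G., and Schröter, B.: Reconstructibility of matroid polytopes. arXiv:2010.10227, 2020.

[16] Ruzsa, I. Z., and Szemerédi, E.: Triple systems with no six points carrying three triangles. *Combinatorics (Keszthely, 1976)*, Vol. II. North-Holland, Amsterdam, 1978, pp. 939–945.

[17] Sanyal, R., and Ziegler, G. M.: Construction and analysis of projected deformed products. *Discrete & Computational Geometry*, Vol. 43 (2010), 412–435.

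[18] Tanner, R. M.: A recursive approach to low complexity codes. *IEEE Transactions on Information Theory*, Vol. 27 (1981), 533–547.
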